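# A Short Proof of the Properties of the Chernoff Functional via Tangent Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chernoff functional is an objective for risk-aware planning in Markov decision processes. Moldovan and Abbeel justified it with a theorem listing six properties, which relate it to percentiles, the mean, the worst case and the variance. We derive all six from one two-sided inequality and one derivative. The proof uses no cumulant series, no duality and no existence argument for a minimizer, and it assumes nothing about the lower tail of the cost. Two of the printed properties need a correction, which we supply and show to be necessary. We also give a derivative-free proof of the accompanying approximation theorem.

## 1 Introduction

A planner who gets only one attempt cares about the upper tail of the cost as well as its mean. Moldovan and Abbeel [1] proposed that such a planner minimize the *Chernoff functional*, the least cost threshold that a Chernoff bound can certify at risk level $\delta$. Their main theorem says that this threshold is exceeded with probability at most $\delta$, and that it moves smoothly from the mean to the worst case as $\delta$ falls from 1 to 0. It also says that the threshold is the mean plus a multiple of the standard deviation, exactly for Gaussian costs and approximately for $\delta$ near 1.

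A complete proof has two difficulties to overcome. First, the infimum that defines the functional need not be attained. For a cost decided by a fair coin, it is not attained when $\delta\le 1/2$, and this makes two of the printed claims false. Second, the hypothesis controls the cumulant generating function only to the right of the origin, so there may be no power series to expand.

The functional has been studied in several fields. Ahmadi-Javid [2] introduced it as the *entropic value-at-risk* and gave its tail bound, extreme values and Gaussian formula. The argument of [1], as sketched in its main text, rests on the cumulant series and on analyticity at the origin. Our approach is closest to those of Lam [3, Theorem 3.1] and Dupuis et al. [4, Theorems 2.8 and 2.11], [5, Proposition 3]. These works express the optimal value as an exponentially tilted mean, an idea from classical large deviation theory [6, Section 2.2]. Equations (2) and (4) below are therefore not new. The saturation of the functional at the worst case is also known [5, 7]. To reach the variance approximation, [3] solves a relative entropy problem by Lagrange multipliers and then inverts the cumulant series. In [4], the authors argue that a unique minimizer exists, locate it by convex duality, and expand it with the implicit function theorem. The arguments in [3, 4, 5] all assume exponential moments on both sides of the origin.

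Our contribution is a proof that omits these steps. We place the risk level between Markov's inequality and a tangent line inequality. Substituting into this sandwich gives the value of the functional, the tail bound and the worst-case limit, and it identifies the level at which saturation begins. The variance approximation then takes one line of l'Hôpital's rule.

## 2 Background and Notation

Let $J$ be a real random variable with $Ee^{zJ}<\infty$ for all $z>0$. Nothing more is assumed until Section 4. Write $\mu=E[J]\in[-\infty,\infty)$ and, when $\mu$ is finite, $\sigma^2=\mathrm{Var}[J]\in[0,\infty]$. The worst-case cost and its probability are

$$M:=\sup\{j:P(J\ge j)>0\},\qquad p:=P(J=M).$$

Thus $J\le M$ almost surely, and $p=0$ if $M=\infty$. For $z\ge0$, let $K(z):=\log Ee^{zJ}$. We use three standard facts.

**(a)** $K$ is infinitely differentiable on $(0,\infty)$, with

$$K'(z)=\frac{E[Je^{zJ}]}{Ee^{zJ}}\le M,\qquad K''(z)=\frac{E[(J-K'(z))^2e^{zJ}]}{Ee^{zJ}}.$$

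In particular, $K''>0$ unless $J$ is almost surely constant. We may differentiate under the expectation because, for $0<a\le z\le b$, the variable $|J|^ke^{zJ}$ is at most a fixed multiple of $1+e^{(b+1)J}$.

**(b)** As $z\to0$, we have $K(z)\to0$, $K'(z)\to\mu$ and, if $\mu$ is finite, $K''(z)\to\sigma^2$. Indeed, $E[J^ke^{zJ}]\to E[J^k]$ for each integer $k\ge0$, by dominated convergence on $\{J\ge0\}$ and monotone convergence on $\{J<0\}$.

**(c)** (L'Hôpital's rule [8, Theorem 5.13].) Let $F,G$ be differentiable on an open interval, with $G'\ne0$. Suppose that $F'/G'\to L\in[-\infty,\infty]$ at one endpoint, and that there either $F,G\to0$ or $G\to\infty$. Then $F/G\to L$.

## 3 The Chernoff Functional and Its Properties

For $0<\delta\le1$, the Chernoff functional of $J$ is

$$C^\delta:=\inf_{\theta>0}\left(\theta\log Ee^{J/\theta}-\theta\log\delta\right)=\inf_{u>0}\frac{K(u)-\log\delta}{u}.\tag{1}$$

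It is plainly non-increasing in $\delta$. As in [1], we set $C^0:=\lim_{\delta\to0}C^\delta$. The following is Theorem 1 of [1], with (v) made precise and with the corrections to (i) and (vi) that Section 5.1 shows to be necessary.

**Theorem 1.** *Suppose that $Ee^{J/\theta}<\infty$ for all $\theta>0$. Then $C^\delta$ is finite for $0<\delta<1$, and the following hold for $\delta\in[0,1]$.*

*(i) $P(J>C^\delta)\le\delta$. Moreover, $P(J\ge C^\delta)\le\delta$ if and only if $\delta\ge p$.*

*(ii) $C^1=\lim_{\theta\to\infty}\theta\log Ee^{J/\theta}=\mu$.*

*(iii) $C^0=\lim_{\theta\to0}\theta\log Ee^{J/\theta}=M$. This is finite under the standing assumption of [1] that $J$ is bounded above.*

*(iv) If $J$ is Gaussian, then $C^\delta=\mu+\sqrt{2\sigma^2\log(1/\delta)}$, with the convention $0\cdot\infty=0$.*

*(v) If $\mu$ is finite, then $(C^\delta-\mu)/\sqrt{2\log(1/\delta)}\to\sigma$ as $\delta\to1$.*

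*(vi) The map $\delta\mapsto C^\delta\in[-\infty,\infty]$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. It equals $M$ on $[0,p]$, and it is infinitely differentiable and strictly decreasing on $(p,1)$.*

*Proof.* If $J$ is almost surely constant, then $p=1$ and $C^\delta=\mu=M$ for all $\delta$, so every claim is immediate. Assume otherwise. For $z>0$, define

$$c(z):=K'(z),\qquad d(z):=Ee^{z(J-c(z))}=e^{K(z)-zc(z)}.$$

By (a),

$$c'(z)>0,\qquad(\log d)'(z)=-z\,c'(z)<0.\tag{2}$$

For all real $j$ and all $u\ge0$, we have the sandwich

$$P(J\ge j)\,e^{z(j-c(z))}\;\le\;d(z)\;\le\;Ee^{u(J-c(z))}.\tag{3}$$

The left inequality is Markov's. The right one reads $K(u)\ge K(z)+(u-z)K'(z)$, and holds because the convex function $K$ lies above its tangent at $z$.

For $u>0$, the right inequality rearranges to $c(z)\le(K(u)-\log d(z))/u$, with equality at $u=z$. Hence

$$C^{d(z)}=c(z).\tag{4}$$

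Taking $j=c(z)\le M$ and $u=0$ in (3) gives

$$p\le P(J\ge c(z))\le d(z)\le1.\tag{5}$$

Next we find the two ends of the curve $z\mapsto(d(z),c(z))$.

- *As $z\to0$, it tends to $(1,\mu)$.* This follows from (b), since $e^{K(z)-zc(1)}\le d(z)\le1$ for $z\le1$.
- *As $z\to\infty$, it tends to $(p,M)$.* For any $j<M$, (3) with $u=0$ gives $j+z^{-1}\log P(J\ge j)\le c(z)\le M$, so $c(z)\to M$. Then (5) and (3) give $p\le\lim d(z)\le Ee^{u(J-M)}$ for each $u>0$, where the last term is 0 if $M=\infty$. By bounded convergence, that term tends to $p$ as $u\to\infty$.

So $d$ maps $(0,\infty)$ bijectively onto $(p,1)$, and by (4) the curve is the graph of $C^\delta$ over that interval. By (c), $K(z)/z$ has the same limits as $c(z)$, namely $\mu$ at 0 and $M$ at $\infty$. We now read off the six properties.

*(ii)* By the mean value theorem, $K(z)/z$ is a value of $c$, so it is at least $\mu$. Its infimum $C^1$ therefore equals its limit $\mu$ at $z=0$.

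*(iii)* We have seen that $C^\delta\to M$ as $\delta\downarrow p$. Letting $u\to\infty$ in (1) shows that $C^\delta\le M$ for all $\delta>0$. By monotonicity, $C^\delta=M$ on $[0,p]$. Together with (4), this also shows that $C^\delta$ is finite on $(0,1)$.

*(i)* For $p<\delta<1$, use (4) and (5). The case $\delta=1$ is trivial. For $\delta\le p$ we have $C^\delta=M$, so $P(J>C^\delta)=0$ and $P(J\ge C^\delta)=p$.

*(iv)* Here $p=0$ and $K(z)=\mu z+\sigma^2z^2/2$. Thus $c(z)=\mu+\sigma^2z$ and $\log(1/d(z))=\sigma^2z^2/2$. Eliminating $z$ gives the formula on $(0,1)$, and (ii) and (iii) give it at the endpoints.

*(v)* Apply (c) twice, using (2) and then (b):

$$\lim_{z\to0}\frac{(c(z)-\mu)^2}{2\log(1/d(z))}=\lim_{z\to0}\frac{2(c(z)-\mu)\,c'(z)}{2z\,c'(z)}=\lim_{z\to0}\frac{c(z)-\mu}{z}=\lim_{z\to0}c'(z)=\sigma^2.$$

Since $c(z)>\mu$, taking square roots gives the claim.

*(vi)* On $(p,1)$ we have $C^\delta=c(d^{-1}(\delta))$. This is infinitely differentiable because $c$ and $d$ are and $d'\ne0$. By (2), its derivative at $\delta=d(z)$ is

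$$\frac{c'(z)}{d'(z)}=-\frac1{z\delta}<0.\tag{6}$$

The two ends of the curve give continuity at $p$ and at 1. If $p>0$, then (6) tends to 0 as $\delta\downarrow p$, which matches the derivative of the constant piece. ∎

The cancellation of $c'(z)$ in (v) is what replaces the series inversion of [3] and the implicit function argument of [4]. It also explains why no moment beyond the second is involved.

The sharper error term of [4] comes from the same formulas when $J$ is non-constant and $E|J|^3<\infty$. The limits used in (b) then show that $c''$ is bounded near 0, so $c'(z)=\sigma^2+O(z)$. Integrating and using (2), we get $c(z)-\mu=\sigma^2z+O(z^2)$ and $\log(1/d(z))=\sigma^2z^2/2+O(z^3)$. Hence $C^\delta=\mu+\sqrt{2\sigma^2\log(1/\delta)}+O(\log(1/\delta))$ as $\delta\to1$.

## 4 Optimizing the Functional over Policies

Now let $J$ be the total cost in a Markov decision process with a fixed start state, and let $E_\pi$ denote expectation under policy $\pi$. As in [1], assume that $J\le j_M$ almost surely under every policy and that $j_m:=\inf_\pi E_\pi[J]$ is finite. Exchanging two infima shows that the least value of $C^\delta$ over policies is

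$$\inf_{\theta>0}\left(f(\theta)-\theta\log\delta\right),\qquad\text{where}\quad f(\theta):=\theta\log\inf_\pi E_\pi e^{J/\theta}.$$

Each value of $f$ requires one exponential utility optimization. The second theorem of [1] shows that $O(1/\varepsilon)$ values determine $f$ to within $\varepsilon$ on a given interval. Its proof uses convexity of a perspective function and a derivative bound for each policy. The monotonicity of power means is enough.

**Theorem 2.** *Let $0<\theta_1<\theta_2$ and $\varepsilon>0$, and let $n$ be a positive integer with*

$$n\ge\frac{j_M-j_m}{\varepsilon}\log\frac{\theta_2}{\theta_1}.$$

*Put $t_i:=\theta_1(\theta_2/\theta_1)^{i/n}$. Then $0\le f(t_i)-f(\theta)\le\varepsilon$ whenever $0\le i<n$ and $t_i\le\theta\le t_{i+1}$. In particular, the piecewise constant approximation of $f$ by its values at left endpoints has error at most $\varepsilon$ on $[\theta_1,\theta_2]$.*

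*Proof.* Subtracting $j_M$ from $J$, we may assume $j_M=0$. Let $\lambda=t_i/\theta\le1$ and $Y=e^{J/t_i}\le1$. Since $Y\le Y^\lambda$ and $y\mapsto y^\lambda$ is concave,

$$E_\pi Y\le E_\pi[Y^\lambda]\le(E_\pi Y)^\lambda.$$

Taking infima over $\pi$ and then logarithms gives $f(t_i)/t_i\le f(\theta)/\theta\le f(t_i)/\theta$, that is, $f(\theta)\le f(t_i)\le\lambda f(\theta)$. Jensen's inequality gives $f(\theta)\ge j_m$. Therefore

$$0\le f(t_i)-f(\theta)\le(1-\lambda)(-j_m)\le(-j_m)\log\frac1\lambda\le\frac{-j_m}{n}\log\frac{\theta_2}{\theta_1}\le\varepsilon.\qquad∎$$

The bound on $n$ is that of [1] without its additive term $\log(\theta_2/\theta_1)$. (The statement in [1] prints $\delta_1,\delta_2$ where its proof has $\theta_1,\theta_2$.) Hau et al. [9] use a different grid, which depends on $\delta$ and controls the loss at that risk level. Theorem 2 approximates $f$ itself, so one grid serves every $\delta$.

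## 5 Examples

Both examples are costs of one-step processes that satisfy the assumptions in Section 2 of [1]. The first shows that the corrections in Theorem 1 are necessary. The second is a case that arguments based on the cumulant series do not cover.

### 5.1 Fair coin

Let $J$ be 0 or 1 with equal probability, so that $M=1$ and $p=1/2$. Property (i) is printed in [1] as $P(J\ge C^\delta)\le\delta$ for every $\delta$. Here $C^{1/4}=1$, while $P(J\ge1)=1/2$. Theorem 1 proves the printed inequality in exactly the cases where it is true.

Property (vi) is printed as smoothness with no restriction on $\delta$. For the coin,

$$d(z)=\tfrac12(1+e^{-z})\,e^{z/(1+e^z)}=\tfrac12+O(ze^{-z})\qquad(z\to\infty).$$

The derivative of $C^\delta$ is 0 at $\delta=1/2$, and by (6) it has magnitude at least $1/z$ at $\delta=d(z)$. Its difference quotients at $1/2$ are thus unbounded, so $C^\delta$ has no second derivative at $p$. By (v), the slope at $\delta=1$ is infinite. Infinite differentiability therefore does not extend, in general, to either end of $(p,1)$.

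### 5.2 Heavy-tailed reward

Let $J=-X$, where $P(X>x)=x^{-3}$ for $x\ge1$. Then $J\le-1$, $\mu=-3/2$, $\sigma^2=3/4$ and $p=0$. The third moment is infinite, and $Ee^{zJ}=\infty$ for all $z<0$, so there is no cumulant series. Theorem 1 still applies. It shows that $C^\delta$ is infinitely differentiable on $(0,1)$ and that

$$C^\delta=-\tfrac32+(1+o(1))\sqrt{\tfrac32\log(1/\delta)}\qquad(\delta\to1).$$

## 6 Conclusion

We proved the six properties of the Chernoff functional from the sandwich (3) and the derivative (2), under the one-sided moment hypothesis of [1]. The same argument shows where the printed statement needs correcting: the functional is constant once $\delta$ falls to the probability of the worst outcome. We also derived the approximation guarantee used for planning from a comparison of power means.

## References

Theorem numbers for [3, 4, 5] refer to the arXiv versions.

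[1] T. M. Moldovan and P. Abbeel. Risk aversion in Markov decision processes via near-optimal Chernoff bounds. In *Advances in Neural Information Processing Systems 25*, pages 3131–3139, 2012.

[2] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *Journal of Optimization Theory and Applications*, 155:1105–1123, 2012.

[3] H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 41(4), 2016. arXiv:1303.0326.

[4] P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and P. Plecháč. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA Journal on Uncertainty Quantification*, 4(1), 2016. arXiv:1503.05136.

[5] P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. Sensitivity analysis for rare events based on Rényi divergence. *Annals of Applied Probability*, 30(4), 2020. arXiv:1805.06917.

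[6] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[7] A. Ahmadi-Javid and A. Pichler. An analytical study of norms and Banach spaces induced by the entropic value-at-risk. *Mathematics and Financial Economics*, 11, 2017.

[8] W. Rudin. *Principles of Mathematical Analysis*. McGraw-Hill, 3rd edition, 1976.

[9] J. L. Hau, M. Petrik, M. Ghavamzadeh, and R. Russel. RASR: risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067, 2022.
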